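# Optimal Variance Reduction with Heterogeneous Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long workers of unequal speeds need to find a stationary point of a smooth nonconvex function when variance reduction is available. For finite sums of $M$ terms, matching bounds were known when there are at most $\sqrt M$ workers. We give the minimax wall-clock time, up to universal constants, for any number of workers, any speeds and any placement of the data, for both finite sums and streams. The best known upper and lower bounds can each be loose by a polynomial factor. Our method estimates second differences of the gradient along the trajectory on all dyadic time scales, with slow workers serving the long scales. Our lower bound holds for all randomized algorithms.

## 1 Introduction

Variance reduction gives the optimal number of gradient evaluations in nonconvex optimization under mean-square smoothness [1, 4, 6]. On a cluster, the relevant cost is elapsed time, and the two can be far apart. A slow worker returns gradients at points that the algorithm left long ago, and a fast worker may hold only part of the data.

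Tyurin and Richtárik [11] found the optimal time in the setting without variance reduction. With variance reduction, the question has remained open. Freya PAGE [10] is proved optimal for a sum of $M$ terms when the number of workers is at most $\sqrt M$. Rennala MVR [8] treats streams. To our knowledge, no bounds that match for arbitrary speeds are known in either setting, even when every worker holds all the data.

We settle this question. In the simplest case the data are shared and there is one smoothness constant $L$. Let $T(b)$ be the time needed to collect $b$ gradients, $N$ the size of a full batch, and $\Delta$ the initial gap. The minimax time to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ is then of order
$$T(N)+\frac{L\Delta}{\varepsilon}\max_{1\le b\le N}\frac{T(b)}{\sqrt b}.$$

**Contributions.**

- Section 3 characterizes the minimax time by a load balancing program, for every placement of the data. The dual of this program yields the lower bound. We then solve the program for shared data and compare with earlier rates.
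- Section 4 gives a method that attains the bound with no logarithmic loss. Section 5 derives explicit rates for other placements.

## 2 Related Work

**Variance Reduction.** SPIDER [4], PAGE [6] and momentum-based variance reduction (MVR) [3] track the gradient through first differences. Zhou, Xu and Gu [12] use nested reference points with increasing batch sizes in a sequential method. Our estimator also has nested levels, but they run concurrently and with delays. It uses second differences, so that a square-function estimate of the classical Littlewood–Paley type controls all levels together.

**Time Complexity.** The model with a fixed time per worker comes from [11], and [9] extends it to speeds that vary over time. These works assume bounded variance without mean-square smoothness, and take the data to be fully shared or fully private. The closest works to ours are [8, 10], which we discuss in Section 3.3.

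**Oracle Lower Bounds.** We use the chain function and soft projection of Carmon et al. [2]. From Arjevani et al. [1] we take the idea of confining the noise to the next link by a smooth cutoff. Sums of chains on separate blocks appear in [4, 11], and the fact that each link costs a full delay is central to [11]. Our instance combines chains of different lengths and hides their links according to dual prices.

**Load Balancing.** Discarding assignments that exceed a target time before solving a linear program is due to Lenstra, Shmoys and Tardos [5]. We pass from the largest load to prices of the form $\min_i\lambda_i\tau_i$. This use of the minimax theorem is a finite form of the duality for equitable transport of Scetbon et al. [7].

## 3 Minimax Time Complexity

**Notations.** We write $[n]=\{1,\dots,n\}$. The relations $\lesssim$ and $\asymp$ hide universal constants. The letter $C$ denotes a universal constant that may change between lines.

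There are $M$ data sources with laws $\mathcal D_1,\dots,\mathcal D_M$. A sample is a pair $\omega=(j,\xi)$, and $\mu$ is its law when $j$ is uniform and $\xi\sim\mathcal D_j$. The loss $F(x,\omega)$ has gradient $G(x,\omega)$ in $x$. Let $f_j(x)=\mathbb E_\xi F(x,(j,\xi))$, with $\nabla f_j(x)=\mathbb E_\xi G(x,(j,\xi))$, and let $f=\frac1M\sum_jf_j$. We assume that, for all $x,x'$:

- **(A1)** $f(0)-\inf f\le\Delta$, and $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\mathbb E_\mu\|G(x,\omega)-G(x',\omega)\|^2\le\ell^2\|x-x'\|^2$, where $L\le\ell\le\infty$.
- **(A3)** $\mathbb E_\mu\|G(x,\omega)-\nabla f_j(x)\|^2\le\sigma^2$.

Finite sums correspond to $\sigma=0$ and streams to $M=1$. Taking $\ell=\infty$ removes (A2).

There are $n$ workers. Worker $i$ holds the sources in $S_i\subseteq[M]$, and every source is held by some worker. In $\tau_i>0$ seconds, worker $i$ evaluates $F$ and $G$ at one point and one sample from a source in $S_i$. The sample may be fresh or drawn earlier. An evaluation may be aborted, in which case it returns nothing. Communication and server computations take no time.

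Algorithms may be randomized and know all the parameters. We denote by $T^\star$ the infimum of the times by which some algorithm outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$, on every instance in every dimension.

### 3.1 Primal Formulation

Fix $r\in\{1,4,16,\dots\}$. Let $t(r)$ be the least time in which the workers can make $r$ evaluations on every source.

Let $a_0$ be the largest number of the form $4^e$, $e\in\mathbb Z$, that is at most $\min\{r,\ell^2/(ML^2)\}$. Define
$$a_h=4^ha_0,\qquad b_h=Ma_h,\qquad q_h=\lceil1/a_h\rceil\qquad(0\le h\le H),$$
where $H$ is determined by $a_H=r$. Then
$$b_h\le4^h\ell^2/L^2,\qquad\text{and if }H\ge1,\quad b_h\ge4^{h-1}\ell^2/L^2.\tag{1}$$
Once every $2^h$ steps, level $h$ asks for an average of $a_h$ samples per source. It may skip a few sources.

**Definition 1 (Plan).** A *plan of period $s$* consists of numbers $y_{ijh}\ge0$ and $u_{jh}\in[0,1]$ such that:

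- **(P1)** $y_{ijh}=0$ unless $j\in S_i$ and $\tau_i\le2^hs$.
- **(P2)** $\sum_iy_{ijh}=a_h(1-u_{jh})$ for all $j,h$, and $\sum_ju_{jh}\le2(q_h-1)$ for all $h$.
- **(P3)** The load $\sum_{j,h}2^{-h}\tau_iy_{ijh}$ of each worker $i$ is at most $s$.

We denote by $s(r)$ the least period of a plan.

For fixed $s$ these constraints are linear, and a plan remains valid when $s$ increases. The following theorem is our main result. It is proved in Appendix A.1.

**Theorem 1 (Minimax time).** *Assume $L\Delta\ge2\varepsilon$. Let $r$ be the least power of $4$ with $r\ge\max\{1,\sigma^2/(M\varepsilon)\}$. Then*
$$T^\star\asymp t(r)+\frac{L\Delta}{\varepsilon}\,s(r).$$

### 3.2 Dual Formulation

When no plan exists, one can charge for samples so that the required work costs more than the workers can pay. Appendix A.2 contains the proof.

**Proposition 1 (Prices).** *Let $0<s<s(r)$. There are a probability vector $\lambda\in\mathbb R^n$ and numbers $c_{jh}\ge0$ such that*
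$$\sum_{h:\,\tau_i\le2^hs}c_{jh}\le\lambda_i\tau_i\quad\text{whenever }j\in S_i,\tag{2}$$
*and, for all sets $U_h\subseteq[M]$ with $|U_h|\le q_h-1$,*
$$\sum_h2^{-h}a_h\sum_{j\notin U_h}c_{jh}>s/2.\tag{3}$$

The hard instance has one chain per level. Each link is hidden in a group of samples drawn with probability proportional to its price. A single evaluation probes all chains at once, and (2) shows that its cost covers all these probes. The construction is in Appendix A.3.

**Theorem 2 (Lower bound).** *There is a universal constant $C_1$ with the following property. If $L\Delta\ge2\varepsilon$, and either $r=1$ or $C_1\varepsilon Mr\le\sigma^2$, then $T^\star\gtrsim t(r)+(L\Delta/\varepsilon)s(r)$.*

### 3.3 Link with Known Rates

Put $N=\max\{M,\sigma^2/\varepsilon\}$ and $T(b)=\min\{t:\sum_i\lfloor t/\tau_i\rfloor\ge b\}$. The next statement is proved in Appendix A.4.

**Proposition 2 (Shared data).** *If every worker holds every source and $L\Delta\ge2\varepsilon$, then*
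$$T^\star\asymp T(N)+\frac\Delta\varepsilon\max_{1\le b\le N}T(b)\min\Big\{L,\frac\ell{\sqrt b}\Big\}.$$

For the comparisons, take $\ell=L$ and consider the coefficient of $L\Delta/\varepsilon$. The guarantee of Freya PAGE [10], optimized over its parameters, has coefficient of order
$$\min_{1\le b\le N}\Big\{T(b)+\sqrt{T(b)T(N)/b}\Big\}.$$
The standard analysis of MVR with a fixed batch per step, which is the scheme of [8], gives $\min_bT(b)(1+\sqrt N/b)$. The lower bound of [10] is the term $b=N$ of our maximum.

**Example.** Take $n=N$ and $\tau_i=\sqrt i$, so that $T(b)\asymp\sqrt b$. The two coefficients above are of order $N^{1/6}$ and $N^{1/4}$. The optimal coefficient is of order $1$.

**Example.** Take one worker with time $1$ and $N$ workers with time $\sqrt N$, so that $T(b)\asymp\min\{b,\sqrt N\}$. The terms $b=1$ and $b=N$ are both of order $1$. The optimal coefficient is of order $N^{1/4}$.

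## 4 Multiscale Extrapolation

### 4.1 Predictors

Consider sequences $z=(z_k)_{k\in\mathbb Z}$ in a Hilbert space. Write $(Bz)_k=z_{k-1}$ and $\|z\|^2=\sum_k\|z_k\|^2$. For $m=2^h$, define
$$A_m=\frac1m\sum_{k=0}^{m-1}B^k,\qquad\beta_h=\frac52\Big(1-\frac1m\Big),\qquad P_h=B^{2m-2}A_m\big(1+\beta_h(1-B^m)\big).$$
The predictor $P_h$ uses only values that are at least $2m-2$ steps old, and it is exact on affine sequences. Note that $P_0=1$. Appendix A.5 proves the properties we need.

**Proposition 3 (Summation over scales).** *For $h<H$ there is a polynomial $\psi_h$ such that $P_h-P_{h+1}=\psi_h(B)(1-B^m)^2$. Put $\psi_H=P_H$. For all $h\le H$, the coefficients satisfy $|\psi_h[k]|\le C/m$ and vanish outside $2m-2\le k<6m-2$. Moreover, for sequences $z,z^0,\dots,z^H$ with finitely many nonzero increments,*
$$\sum_h4^{-h}\|(1-B^{2^h})^2z\|^2\le C\|(1-B)z\|^2,\tag{4}$$
$$\Big\|\sum_h(1-P_h)z^h\Big\|^2\le C\sum_h4^h\|(1-B)z^h\|^2.\tag{5}$$

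The constants do not depend on $H$. Inequality (4) will bound the variance, and (5) the bias due to skipped sources.

### 4.2 Proposed Algorithm

Take a plan of period $s=s(r)$. Let $h_j$ be the least $h$ such that $u_{jh'}\le1/2$ for all $h'\ge h$. Since $q_H=1$, we have $h_j\le H$. Put $\hat y_{ijh}=y_{ijh}/(1-u_{jh})$ for $h\ge h_j$, and $\hat y_{ijh}=0$ otherwise. Let $Y_{ih}=\sum_j\hat y_{ijh}$.

The iterates start from $x_k=0$ for $k\le0$. The estimate $g_k$ is a sum of contributions from *jobs*. Jobs of level $h$ are attached to the blocks $I=\{e,\dots,e+m-1\}$, where $m=2^h$ and $e\in\{0,m,2m,\dots\}$.

**Levels $h<H$.** For each block, worker $i$ performs $\lceil Y_{ih}\rceil$ independent jobs. A job draws $j$ with probability $\hat y_{ijh}/Y_{ih}$, a fresh sample $\omega$ from source $j$, and a uniform index $l\in I$. It adds to every $g_k$ the vector
$$\frac{Y_{ih}}{\lceil Y_{ih}\rceil b_h}\;m\,\psi_h[k-l]\,\big(G(x_l,\omega)-2G(x_{l-m},\omega)+G(x_{l-2m},\omega)\big).\tag{6}$$

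**Level $H$.** For each block there are exactly $r$ jobs per source, and worker $i$ performs at most $\lceil Y_{iH}\rceil$ of them. Such an assignment exists on the support of $\hat y$ by integrality of flows. A job draws a fresh $\omega$ from its source and a uniform $l\in I$. With $\psi_H[k-I]=\sum_{l'\in I}\psi_H[k-l']$, it adds to every $g_k$ the vector
$$\frac1{b_H}\Big(\psi_H[k-I]\,G(x_e,\omega)+m\,\psi_H[k-l]\big(G(x_l,\omega)-G(x_e,\omega)\big)\Big).\tag{7}$$
The negative integers form one more block $I_-$. Its jobs, again $r$ per source, add only $\psi_H[k-I_-]G(0,\omega)/b_H$.

> **Algorithm 1: Multiscale Extrapolation**
>
> **Input:** a plan of period $s$, a step size $\gamma$, a number of steps $K$.
>
> **Init:** complete the jobs of $I_-$ in time $t(r)$.
>
> **For** $k=0,\dots,K-1$:
> 1. Release the jobs of every block whose last index is $k$.
> 2. Let the workers run for $13s$ seconds. A free worker starts a pending evaluation of lowest level. Evaluations may span several steps.
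> 3. Set $x_{k+1}=x_k-\gamma g_k$.
>
> **Result:** $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

The analysis is in Appendix A.6.

**Theorem 3 (Upper bound).** *Every job that contributes to $g_k$ is complete by the end of step $k$. There is a universal $c_0>0$ such that, with $\gamma=c_0/L$, Algorithm 1 runs in time $t(r)+13Ks(r)$ and*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\frac{L\Delta}K+\frac{\sigma^2}{Mr}\Big).$$

**Remark 1.** The method needs the times $\tau_i$, or upper bounds on them, and it evaluates each sample at up to three points. The lower bound allows unlimited reuse of samples.

## 5 Other Data Placements

We assume $L\Delta\ge2\varepsilon$. Both formulas below are derived in Appendix A.7.

**Private Data.** Let $M=n$, $S_i=\{i\}$ and $\sigma=0$, and order the workers so that $\tau_1\ge\dots\ge\tau_n$. Then
$$T^\star\asymp\tau_1+\frac\Delta\varepsilon\max_{i\in[n]}\tau_i\min\Big\{L,\ell\sqrt{i/n}\Big\}.\tag{8}$$
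Waiting for every worker at every step costs $\tau_1L\Delta/\varepsilon$. Formula (8) is smaller by a factor of up to $\sqrt n$, although no other worker holds the data of the slowest one.

**Overlapping Data without Mean-Square Smoothness.** For $\ell=\infty$ and arbitrary sets $S_i$,
$$T^\star\asymp\frac{L\Delta}\varepsilon\max_{\emptyset\ne J\subseteq[M]}\min\Big\{t:\sum_{i:\,S_i\cap J\ne\emptyset}\lfloor t/\tau_i\rfloor\ge r|J|\Big\},\tag{9}$$
with $r$ as in Theorem 1. For $M=1$ this is the rate of [11]. The private-data result of [11] concerns a different class, since it bounds the variance of each source while (A3) bounds only the average.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

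[3] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[5] J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

[7] M. Scetbon, L. Meunier, J. Atif, M. Cuturi. Equitable and optimal transport with multiple agents. arXiv:2006.07260, 2020.

[8] Z. Tovmasyan, A. Maranjyan, P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

[9] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

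[10] A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545, 2024.

[11] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.

[12] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 1

Repeating a schedule gives $t(4r)\le4t(r)$. We claim that also $s(4r)\le4s(r)$. Replacing $r$ by $4r$ has one of two effects.

- If $a_0$ is unchanged, one level is added. Setting $y_{i,j,H+1}=4y_{ijH}$ at most triples the loads.
- Otherwise $H=0$ before and after, and $a_0$ is multiplied by $4$. We then multiply the plan by $4$.

Apply Theorem 2 with the largest power $r_-\le r$ of $4$ that satisfies its hypothesis. Apply Theorem 3 with $K=\lceil2CL\Delta/\varepsilon\rceil$ and the least power $r_+\ge r$ of $4$ such that $C\sigma^2/(Mr_+)\le\varepsilon/2$. The ratios $r/r_-$ and $r_+/r$ are bounded by a universal constant, so the two growth inequalities give the result. ∎

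### A.2 Proof of Proposition 1

Suppose that (P1) and (P2) have a solution. The solutions form a polytope on which the largest load exceeds $s$. By the minimax theorem, there is a probability vector $\lambda$ such that every solution has $\lambda$-average load greater than $s$. If there is no solution, take any $\lambda$. Define
$$p_{jh}=\min\big(\{2s/a_0\}\cup\{\lambda_i\tau_i:j\in S_i,\ \tau_i\le2^hs\}\big),\qquad p_{j,H+1}=0.$$
These numbers are nonincreasing in $h$. Put $c_{jh}=p_{jh}-p_{j,h+1}$. The sum in (2) telescopes, which proves (2).

Given the sets $U_h$, let $U_h^+=\bigcup_{h'\ge h}U_{h'}$. Since $q_{h+1}-1\le(q_h-1)/4$, we have $|U_h^+|\le2(q_h-1)$. We claim that
$$\sum_h2^{-h}a_h\sum_{j\notin U_h^+}p_{jh}>s.$$
This is clear if some $p_{jh}$ in the sum equals $2s/a_0$. Otherwise, skip $U_h^+$ at level $h$ and assign each remaining pair $(j,h)$ to a worker attaining $p_{jh}$. This solves (P1) and (P2), and the sum is its $\lambda$-average load.

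Now substitute $p_{jh}=\sum_{h'\ge h}c_{jh'}$. The term $c_{jh'}$ appears only when $j\notin U_{h'}$. Its coefficient is at most $\sum_{h\le h'}2^{-h}a_h\le2\cdot2^{-h'}a_{h'}$. This proves (3). ∎

### A.3 Proof of Theorem 2

Throughout this proof, $\mu$ is uniform on $[M]\times[r]$. We let the algorithm choose its samples, which only makes it stronger. When $r=1$, (A3) holds automatically. Otherwise it suffices to bound $\mathbb E_\mu\|G-\nabla f\|^2$ by $\sigma^2$.

The first lemma provides a chain with $D$ links.

**Lemma 1.** *There is a universal $C_0\ge1$ with the following property. Let $\iota:[D]\to[d]$ be injective, and let $E_1,\dots,E_D$ be sets of $\mu$-mass $1/b$. There is a smooth function $\Gamma(\cdot,\omega)$ on $\mathbb R^d$, with mean $\bar\Gamma$, such that:*

*(a) $\bar\Gamma(0)-\inf\bar\Gamma\le12D$, and $\nabla\bar\Gamma$ is $C_0$-Lipschitz.*

*(b) $\mathbb E\|\nabla\Gamma(x,\omega)-\nabla\bar\Gamma(x)\|^2\le C_0^2b$, and $\mathbb E\|\nabla\Gamma(x,\omega)-\nabla\Gamma(x',\omega)\|^2\le C_0^2b\|x-x'\|^2$.*

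*Moreover, there is a set $\mathcal A(x)$ of at most $CD$ coordinates, depending only on $x$ and $D$, such that:*

*(c) Suppose that $\iota(l)\notin\mathcal A(x)$ for all $l>\kappa$. Then the value and gradient at $(x,\omega)$ are determined by $(\iota(l),E_l)_{l\le\kappa}$, the bit $\mathbf 1[\omega\in E_{\kappa+1}]$ and, when this bit is $1$, the coordinate $\iota(\kappa+1)$.*

*(d) If $\iota(D)\notin\mathcal A(x)$, then $\|\nabla\bar\Gamma(x)\|\ge1/2$.*

**Proof.** Let $\Psi(u)=\exp(1-(2u-1)^{-2})$ for $u>1/2$, and $\Psi(u)=0$ otherwise. Let $\Phi(u)=\int_{-\infty}^u\exp((1-w^2)/2)\,dw$. For $v\in\mathbb R^D$, with the convention $v_0=1$, put
$$\varphi_l(v)=\Psi(-v_{l-1})\Phi(-v_l)-\Psi(v_{l-1})\Phi(v_l),\qquad\varphi=\sum_{l=1}^D\varphi_l.$$
We use the following facts from [2, Lemmas 1–3]:

- $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives.
- $\varphi(0)-\inf\varphi\le12D$, $\|\nabla\varphi\|\le23\sqrt D$ and $\|\nabla^2\varphi\|\le C$.
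- If some $|v_l|<1$, there is an index $k$ with $|v_k|<1$ and $|\partial_k\varphi(v)|>1$.

Fix smooth functions $\eta,\chi:\mathbb R\to[0,1]$. We require $\eta=0$ on $[-1/4,1/4]$, $\eta=1$ outside $(-1/2,1/2)$, $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$. Put $\chi_l(v)=\chi(\sum_{k\ge l}\eta(v_k))$.

Since $\eta\ge0$, we have $(\eta')^2\le2\|\eta''\|_\infty\eta$. Thus $\sum_{k\ge l}\eta'(v_k)^2\le C$ wherever the argument of $\chi$ is at most $1$. It follows that $\chi_l$, and hence $\varphi_l\chi_l$, has gradient and Hessian of norm at most $C$. The function $\varphi_l\chi_l$ and its derivatives vanish outside
$$\{v:|v_{l-1}|>1/2\text{ and }|v_k|<1/2\text{ for all }k\ge l\},$$
and these sets are disjoint for different $l$.

Let $R=230\sqrt D$, $\rho(x)=x/\sqrt{1+\|x\|^2/R^2}$ and $v_l=\rho(x)_{\iota(l)}$. Define
$$\Gamma(x,\omega)=\sum_{l=1}^D\varphi_l(v)\Big(1+\chi_l(v)\big(b\mathbf 1[\omega\in E_l]-1\big)\Big)+\frac{\|x\|^2}{10}.$$
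Its mean is $\bar\Gamma(x)=\varphi(v)+\|x\|^2/10$. The first derivative of $\rho$ has norm at most $1$, and the second has norm at most $C/R$. This gives (a).

At each point at most one random term has nonzero derivatives, and its coefficient has second moment $b-1$. Hence the gradient has variance at most $Cb$, and $\mathbb E\|\nabla^2\Gamma\|^2\le Cb$. Integrating along segments gives (b).

Let $\mathcal A(x)=\{k:|\rho(x)_k|\ge1/4\}$, which has at most $16R^2$ elements. Under the hypothesis of (c), three things hold in a neighborhood of $x$. The terms $l\ge\kappa+2$ vanish. The term $\kappa+1$ equals $b\mathbf 1[\omega\in E_{\kappa+1}]\varphi_{\kappa+1}(v)$. The earlier terms depend on $v$ only through $v_1,\dots,v_\kappa$. This proves (c).

For (d), the Jacobian of $\rho$ is $(\mathrm{Id}-\rho\rho^\top/R^2)/\sqrt{1+\|x\|^2/R^2}$. If $\|x\|\ge R/2$, then
$$\|\nabla\bar\Gamma(x)\|\ge R/10-23\sqrt D/\sqrt{1.25}>1/2.$$
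Otherwise, choose $k$ with $|v_k|<1$ and $|\partial_k\varphi(v)|>1$. The coordinate $\iota(k)$ of $\nabla\bar\Gamma(x)$ has absolute value at least $(1-1/20)/\sqrt{1.25}-\sqrt{1.25}/5>1/2$. ∎

We now prove the theorem with $C_1=16C_0^2$.

**Step 1: the initial batch.** Let $T_0<t(r)/2$. By Hall's theorem, some set $J$ of sources satisfies $\sum_{i:S_i\cap J\ne\emptyset}\lfloor2T_0/\tau_i\rfloor<r|J|$. Therefore fewer than $r|J|/2$ evaluations on $J$ can finish by time $T_0$.

Draw $\omega_*$ uniformly from $J\times[r]$ and an independent uniform sign $\zeta$. In dimension one, set
$$F(x,\omega)=Lx^2/2-2\sqrt\varepsilon\,Mr\,\zeta x\,\mathbf 1[\omega=\omega_*].$$
The gap is $2\varepsilon/L$ and the variance is at most $4\varepsilon Mr$, so (A1)–(A3) hold. With probability greater than $1/2$, no evaluation at $\omega_*$ finishes by $T_0$. This event, and the output on it, are independent of $\zeta$. Since $f'(x)=Lx-2\sqrt\varepsilon\,\zeta$, we get $\mathbb E|f'(\hat x)|^2\ge2\varepsilon$. Hence $T^\star\ge t(r)/2$.

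Let $s=s(r)/2$, and let $K$ be the largest number $2^e$, $e\in\mathbb Z$, with $K\le L\Delta/(192C_0\varepsilon)$. It remains to show that $T^\star\gtrsim Ks$. By Step 1, we may assume $t(r)\le Ks/4$.

**Step 2: groups and prices.** Take $\lambda$ and $c$ from Proposition 1. At each level $h$, form disjoint groups of samples of mass $1/b_h$.

- If $a_h\ge1$, split each source $j$ into $a_h$ equal groups of price $c_{jh}$.
- If $a_h<1$, sort the sources by decreasing $c_{jh}$ and group them $q_h$ at a time, discarding an incomplete last group. The price of a group is its smallest $c_{jh}$.

Let $W_h$ be the total price, and let $U_h$ consist of the $\min\{M,q_h-1\}$ sources with largest $c_{jh}$. In both cases,
$$a_h\sum_{j\notin U_h}c_{jh}\le W_h\le a_h\sum_jc_{jh}.$$
By (3), $\sum_h2^{-h}W_h>s/2$.

If $2^h>K$, a schedule attaining $t(r)$ uses only workers with $\tau_i\le2^hs$. Summing (2) over its evaluations gives $W_h\le r\sum_jc_{jh}\le t(r)$. These levels therefore contribute at most $t(r)/K\le s/4$ to the sum. From now on, keep only the levels with $2^h\le K$ and $W_h>0$, and put
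$$W=\sum_h2^{-h}W_h>s/4,\qquad\pi_h=2^{-h}W_h/W.$$

**Step 3: the instance.** For each level, take a chain $\Gamma_h$ from Lemma 1 with $D_h=K/2^h$ links and $b=b_h$. Its injection into $[d]$ is uniform. Each of its sets $E_l$ is a group of level $h$, drawn with probability proportional to its price. All these choices are independent.

Let $\nu_h^2=16\varepsilon\pi_h$ and $\alpha_h=2^{-h}L/C_0$. On separate blocks $x=(x^h)_h$, define
$$F(x,\omega)=\sum_h\frac{\nu_h^2}{\alpha_h}\,\Gamma_h\Big(\frac{\alpha_hx^h}{\nu_h},\omega\Big).$$
The gap is at most $\sum_h12D_h\nu_h^2/\alpha_h=192C_0K\varepsilon/L\le\Delta$. Block $h$ of $f$ is $L$-smooth. By (1), its constant in (A2) has square at most $C_0^2b_h\alpha_h^2\le\ell^2$. The variance is at most $\sum_h\nu_h^2C_0^2b_h\le C_1\varepsilon Mr$. Thus (A1)–(A3) hold.

**Step 4: an ideal run.** Fix the random seed of the algorithm and put $T_0=Ks/68$. In the *ideal run*, the links of each chain are revealed in order. An evaluation that starts when $\kappa$ links of a chain are revealed *tests* link $\kappa+1$ of that chain, if it exists. On completion, it reveals the set and coordinate of this link if its sample lies in the set. The algorithm receives the answer given by the rule in Lemma 1(c). Simultaneous completions are processed in a fixed order.

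Call a point *lucky* if, in some rescaled block, its set $\mathcal A$ contains a coordinate that was unrevealed when the point was chosen. The real and ideal runs agree unless a completed evaluation of the ideal run uses a lucky point.

At most $Q=\sum_iT_0/\tau_i$ evaluations finish by $T_0$, and the algorithm learns nothing between completions. The evaluations running just before the next completion, at most $n$ of them, are therefore determined by the current history. Given this history, each unrevealed coordinate is uniform over at least $d-K$ values. Apply a union bound over these points and the output, at most $n(Q+1)+1$ points in all. For $d$ large enough, the probability that any of them is lucky is at most $1/8$.

**Step 5: progress.** We work in the ideal run. Charge a completed evaluation by worker $i$ on source $j$ the amount $c_{jh}$ at each level $h$ with $\tau_i\le2^hs$. Let $Z_h$ be the total charge at level $h$ by time $T_0$. By (2),
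$$\sum_hZ_h\le\sum_i\lambda_iT_0=T_0.$$

The *phase* of a link runs from the revelation of the previous link, or from time $0$, to its own revelation. Call a revealed link of level $h$ *cheap* if its phase lasts at most $2^hs$ and its tests, up to and including the successful one, have total level-$h$ charge at most $W_h/4$.

A given link is cheap with probability at most $1/4$. To see this, fix everything except its set, and consider the run in which all its tests fail. The ideal run agrees with this one until the first successful test. List the tests in order of completion. Keep the longest initial segment that finishes within $2^hs$ of the start of the phase and has charge at most $W_h/4$. These tests are made by workers with $\tau_i\le2^hs$, so each is charged at least the price of the group it probes. The link is cheap only if its set is one of these groups, and their total probability is at most $1/4$.

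The phases of a chain are disjoint, and an evaluation tests at most one link per chain. Hence at most $T_0/(2^hs)+4Z_h/W_h$ revealed links of chain $h$ are not cheap. Markov's inequality gives
$$\sum_h\pi_h\,\mathbb P(\text{chain }h\text{ is fully revealed})\le\frac14+\frac{T_0}{Ks}+\frac{4T_0}{KW}\le\frac12.$$
If chain $h$ is not fully revealed and the output is not lucky, Lemma 1(d) shows that block $h$ contributes at least $\nu_h^2/4=4\varepsilon\pi_h$ to $\|\nabla f(\hat x)\|^2$. Therefore
$$\mathbb E\|\nabla f(\hat x)\|^2\ge4\varepsilon\Big(\frac12-\frac18\Big)>\varepsilon.$$
Averaging over the seed and then fixing an instance shows that $T^\star\ge Ks/68$. ∎

### A.4 Proof of Proposition 2

We have $N\le b_H<4N$ and $T(4b)\le4T(b)$, so $t(r)=T(b_H)\asymp T(N)$. Let $Ls_0$ be the maximum in the statement. By Theorem 1, it suffices to show that $s(r)\asymp s_0$.

Consider a plan of period $s$. If $b_h\ge4$ or $h=H$, then (P2) gives $\sum_{i,j}y_{ijh}\ge b_h/2$. By (P1) and (P3), worker $i$ supplies at most $2\lfloor2^hs/\tau_i\rfloor$ of this amount. Hence $T(b_h)\le2^{h+2}s$.

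Given $b\in[1,N]$, let $h$ be the first level with $b_h\ge4b$, or $h=H$ if there is none. Then $T(b)\le2^{h+2}s$. If $h\ge1$, then $b_{h-1}<4b$, and (1) gives $\ell/\sqrt b\le2^{3-h}L$. In all cases $T(b)\min\{L,\ell/\sqrt b\}\le32Ls$. Thus $s_0\le32s(r)$.

Conversely, apply the definition of $s_0$ to $b=\max\{1,b_h/4\}$. Together with (1), this gives $T(b_h)\le2^{h+2}s_0$. For $s=8s_0$ it follows that
$$\sum_{i:\,\tau_i\le2^hs}\frac s{\tau_i}\ge\frac{2b_h}{2^h}\ge\sum_{h'\le h}\frac{b_{h'}}{2^{h'}}.$$
The left side is the number of evaluations per step available to level $h$. The right side is the total demand of the levels up to $h$. The sets of eligible workers increase with $h$, so serving the levels in increasing order produces a plan with $u=0$. Thus $s(r)\le8s_0$. ∎

### A.5 Proof of Proposition 3

Since $A_{2m}=A_m(1+B^m)/2$, we have $P_h-P_{h+1}=B^{2m-2}A_mR_h(B^m)$, where
$$R_h(w)=1+\beta_h(1-w)-\tfrac12w^2(1+w)\big(1+\beta_{h+1}(1-w^2)\big).$$
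Here $R_h(1)=0$ and $R_h'(1)=-\beta_h-5/2+2\beta_{h+1}=0$. So $R_h(w)$ is $(1-w)^2$ times a cubic with bounded coefficients. This gives the claims on $\psi_h$ for $h<H$. For $h=H$ they follow from the definition of $P_H$.

As a polynomial, $P_h$ has degree less than $4m$, and the absolute values of its coefficients sum to at most $6$. Also $P_h(1)=1$ and $P_h'(1)=5(m-1)/2-\beta_hm=0$. Let $V_h$ denote either $1-P_h$ or $(1-B^m)^2$. For $w=\exp(\mathrm i\theta)$ with $0<|\theta|\le\pi$, Taylor's formula gives $|V_h(w)|\le C\min\{1,(2^h\theta)^2\}$. Consequently,
$$\sum_h4^{-h}\frac{|V_h(w)|^2}{|1-w|^2}\le C\sum_h\min\{(2^h\theta)^{-2},(2^h\theta)^2\}\le C.$$

Each $V_h/(1-B)$ is a polynomial, and we apply it to a finitely supported sequence of increments. Parseval's identity then gives (4). Using the Cauchy–Schwarz inequality over $h$ at each frequency, and then Parseval's identity, gives (5). ∎

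### A.6 Proof of Theorem 3

**Deadlines.** The *window* of a block $\{e,\dots,e+m-1\}$ consists of the steps $e+m-1,\dots,e+2m-2$. Its jobs are released when the window opens. By Proposition 3, they do not contribute to $g_k$ for $k<e+2m-2$. It is therefore enough to finish them within the window. The windows are dyadic intervals in the variable $k+1$, so any two are nested or disjoint.

A job needs at most three evaluations. If $Y_{ih}>0$, then $\tau_i\le2^hs$. Since $\hat y\le2y$,
$$\sum_{h:\,Y_{ih}>0}2^{-h}\cdot3\tau_i(Y_{ih}+1)\le3(2s+2s)=12s.$$
Suppose a deadline is missed, and take the earliest one, for worker $i$ at level $h$. All earlier jobs of level at most $h$ were finished when this window opened. During the window, the worker never idles and never starts an evaluation of a higher level. It needs at most $\tau_i\le2^hs$ seconds to end an evaluation already in progress. It needs at most $12\cdot2^hs$ seconds for all jobs of level at most $h$ released in the window. The window lasts $13\cdot2^hs$ seconds, which is a contradiction.

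**Decomposition of the error.** Put $V=\sum_{k=0}^{K-1}\|x_{k+1}-x_k\|^2$. The iterates are square integrable, by induction from (A1)–(A3). We prove that
$$\mathbb E\sum_{k=0}^{K-1}\|g_k-\nabla f(x_k)\|^2\le CL^2\,\mathbb EV+\frac{CK\sigma^2}{Mr}.\tag{10}$$

For the analysis, set $x_k=x_K$ for $k>K$, and let $z^{(j)}_k=\nabla f_j(x_k)$. Only jobs whose windows close by step $K-1$ matter. Order them by release time, and view each contribution as a sequence indexed by $0\le k<K$.

All iterates that a job may use are determined by earlier jobs, and its own draws are fresh. The contributions minus their conditional means are therefore orthogonal martingale differences. Since $\sum_i\hat y_{ijh}=a_h$ for $h\ge h_j$, the conditional means add up, on $0\le k<K$, to
$$\bar g=\frac1M\sum_j\Big(\sum_{h=h_j}^{H-1}(P_h-P_{h+1})+P_H\Big)z^{(j)}=\frac1M\sum_jP_{h_j}z^{(j)}.$$
It remains to bound the bias of $\bar g$ and the sum of the conditional variances. If $H=0$, there is no bias and only the first term of (7) is present. We may therefore use the lower bound in (1) for every other term.

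**Bias.** Let $J_h=\{j:h_j=h\}$. For $h\ge1$, every $j\in J_h$ has $u_{j,h-1}>1/2$. By (P2) and (1),
$$|J_h|/M\le4/b_{h-1}\le64\cdot4^{-h}L^2/\ell^2.$$
Apply (5) to $z^h=\frac1M\sum_{j\in J_h}z^{(j)}$ for $h\ge1$, and recall that $P_0=1$. The Cauchy–Schwarz inequality gives
$$\sum_{k=0}^{K-1}\|\bar g_k-\nabla f(x_k)\|^2\le C\sum_{h\ge1}4^h\frac{|J_h|}M\cdot\frac1M\sum_{j\in J_h}\|(1-B)z^{(j)}\|^2\le CL^2V.$$
The last step uses Jensen's inequality and (A2).

**Variance below level $H$.** In (6), the leading weight is at most $1/b_h$, and $\sum_km^2\psi_h[k-l]^2\le Cm$. Within one block, the laws of the samples, multiplied by their leading weights, add up to a measure that is at most $\mu$.

Let $\mathbf G_l=G(x_l,\cdot)$, an element of the Hilbert space $L^2(\mu)$ of vector-valued functions. The conditional variances of the jobs of a block $I$ sum to at most
$$\frac C{b_h}\sum_{l\in I}\|\mathbf G_l-2\mathbf G_{l-m}+\mathbf G_{l-2m}\|^2.$$
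Sum over blocks and levels. By (1), (4) and (A2), the total is, on every trajectory, at most
$$C\frac{L^2}{\ell^2}\sum_h4^{-h}\|(1-B^{2^h})^2\mathbf G\|^2\le C\frac{L^2}{\ell^2}\|(1-B)\mathbf G\|^2\le CL^2V.$$

**Variance at level $H$.** We treat the two terms of (7) separately, at the cost of a factor $2$. The source of each job is fixed, so (A3) applies to the first term. Including the block $I_-$, its conditional variances sum to at most
$$\frac{\sigma^2}{b_H}\sum_{k=0}^{K-1}\sum_I\psi_H[k-I]^2\le\frac{36K\sigma^2}{Mr}.$$
For the second term, (A2) and (1) give the bound
$$\frac{C\ell^2}{b_H}\sum_I\sum_{l\in I}\|x_l-x_{\min I}\|^2\le\frac{C\ell^24^H}{b_H}V\le CL^2V.$$
This proves (10).

**Descent.** Smoothness of $f$ and the update $x_{k+1}=x_k-\gamma g_k$ imply
$$f(x_{k+1})\le f(x_k)-\frac\gamma2\|\nabla f(x_k)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x_{k+1}-x_k\|^2+\frac\gamma2\|g_k-\nabla f(x_k)\|^2.$$
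Sum over $k$ and use (10) to get
$$\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta}\gamma-\Big(\frac1{\gamma^2}-\frac L\gamma-CL^2\Big)\mathbb EV+\frac{CK\sigma^2}{Mr}.$$
For $\gamma=c_0/L$ with $c_0$ small enough, the expression in parentheses is nonnegative. Dividing by $K$ completes the proof. ∎

### A.7 Proofs of Formulas (8) and (9)

For (8), we have $r=1$, $t(1)=\tau_1$ and $q_h=n/b_h$. Put $\tau_i=0$ for $i>n$, and let $s_1=\max_h2^{-h}\tau_{2q_h-1}$.

A plan of period $s$ must skip, at level $h$, every source $i$ with $\tau_i>2^hs$. Hence $s(1)\ge s_1$. Conversely, skipping exactly the sources with $\tau_i>2^hs_1$ gives loads of at most $s_1\sum_ha_h\le4s_1/3$. So $s(1)\asymp s_1$.

For $i=2q_h-1$, (1) gives $\min\{L,\ell\sqrt{i/n}\}\ge2^{-h}L$. In the other direction, given $i\in[n]$, take the least $h$ with $2q_h-1\le i$. Then $\tau_i\le2^hs_1$. If $h\ge1$, then $i<8q_h$, and (1) gives $\ell\sqrt{i/n}\le C2^{-h}L$. The maximum in (8) is therefore of order $Ls_1$, and Theorem 1 gives (8).

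For (9), we have $H=0$ and $a_0=r$. A schedule attaining $t(r)$ is a plan, so $s(r)\le t(r)$. Conversely, integrality of flows turns a plan into a schedule that adds at most one evaluation to each worker it uses. By (P1), this gives $t(r)\le2s(r)$. Hall's theorem identifies $t(r)$ with the maximum in (9), and Theorem 1 concludes. ∎
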